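\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of the a posteriori error bound\\ for the deep BSVIE solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gnoatto, Garc\'ia Trillos and Andersson bound the mean-square error of their deep solver
for backward stochastic Volterra integral equations (BSVIEs) by a multiple of the time
step plus the training loss. We derive this bound from one energy inequality and a sign
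change of the Brownian increments inside one grid cell. The proof uses no auxiliary system
of BSDEs, no backward Euler scheme and no time regularity of the control process. It covers
all Lipschitz drivers, including those that depend on both $y$ and $z$, and its constant
does not depend on the neural networks.
\end{abstract}

\section{Introduction}
In a backward stochastic Volterra integral equation (BSVIE), unlike a backward stochastic
differential equation (BSDE), the data may change with the evaluation date $t$. If $X$
solves a forward stochastic differential equation (FSDE), a typical equation is
\begin{equation*}
 Y_t=g(t,X_T)+\int_t^T f(t,s,X_s,Y_s,Z_{t,s})\dd s-\int_t^T Z_{t,s}^\top\dd W_s .
\end{equation*}
The solver of Gnoatto, Garc\'ia Trillos and Andersson~\cite{GGA} lets neural networks
propose values $Y_n^\pi$ and $Z_{n,k}^\pi$ on a grid of step $h$. From each grid date
$t_n$ it runs the discretized equation up to time $T$ and records the amount $R_n$ by which
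the free term $g$ is missed. Their main result, \cite[Theorem~4.2]{GGA}, has the form
\begin{equation}\label{eq:informal}
 \text{mean-square error in }(Y,Z)\;\le\;C\Big(h+\sum_{n=0}^{N-1}\E|R_n|^2h\Big).
\end{equation}
An example shows which part of the error the residuals cannot see.

\begin{example}[Zero loss]\label{ex:linear}
In dimension one, let $X_t=x_0+\int_0^t\kappa X_s\dd W_s$, $f=0$ and $g(t,x)=x$, so that
$Y=X$. Let $X^\pi$ be the Euler--Maruyama approximation of $X$. The choice
$Y_n^\pi=X_n^\pi$, $Z_{n,k}^\pi=\kappa X_k^\pi$ makes every $R_n$ vanish. However,
$Y_n^\pi$ is determined at time $t_n$ and $X$ is a martingale, so for $t\in[t_n,t_{n+1})$,
\[
 \E|Y_t-Y_n^\pi|^2\ge\E|X_t-X_{t_n}|^2\ge\kappa^2x_0^2\,(t-t_n).
\]
The time-integrated error is therefore at least $\kappa^2x_0^2Th/2$, because of the noise
that arrives between $t_n$ and $t$.
\end{example}

For BSDEs, a posteriori bounds for generic adapted approximations are due to Bender and
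Steiner~\cite{BS}, and Han and Long~\cite{HL} proved such a bound for the deep BSDE method.
A recent proof that compares the scheme with the solution in continuous time can be found
in \cite[Theorem~3.3]{HO}.

For BSVIEs, the error analyses known to us pass through two intermediate objects: a system
of $N$ coupled BSDEs, and a backward Euler scheme for that system. The rate of the latter
rests on the time regularity of the control processes. This programme was carried out
(i) by Wang~\cite{Wang}, for smooth drivers that omit either $y$ or $z$;
(ii) by Hamaguchi and Taguchi~\cite{HT}, for Lipschitz drivers and type-II equations; and
(iii) by Diaz-Lozano and Di~Nunno~\cite{DD}, for non-Markovian data.
Both (ii) and (iii) obtain the regularity from Malliavin calculus. The neural scheme of
Agram and Pucci~\cite{AP} is analyzed through (ii). The proof of \eqref{eq:informal}
in~\cite{GGA} imports (i), together with its restriction on the driver, and adds a discrete
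stability estimate that links the backward scheme to the solver.

This paper makes two contributions.
\begin{enumerate}
 \item We prove \eqref{eq:informal} without either intermediate object. Beyond basic It\^o
 calculus, we quote only the well-posedness of the equations and the strong rate of the
 forward Euler--Maruyama scheme.
 \item The same argument removes the differentiability assumptions and the restriction on
 the driver, and applies to all adapted square-integrable approximations.
\end{enumerate}

The ingredients have precedents. The energy inequality is the usual a priori estimate for
BSDEs~\cite{EPQ}, in a Volterra form that is also standard~\cite{Yong}. Reading a family of
equations along its diagonal as one perturbed BSVIE is how the BSDE system is treated in,
for example, \cite[Section~2.2]{DD}; here we do this to the solver itself. Altering the
noise on a short interval and then invoking stability is the idea of the decoupling method
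of Geiss, Geiss and Gobet~\cite{GGG} and Geiss and Ylinen~\cite{GY}, who substitute an
independent copy of the noise. Our observation is that the one troublesome term of the
solver is odd in the Brownian increment. A change of sign therefore isolates it, and no
further regularity theory is needed.

Section~\ref{sec:prelim} fixes the equation and the hypotheses, and
Section~\ref{sec:scheme} recalls the scheme. The theorem and its complete proof are in
Section~\ref{sec:error}.

\section{Preliminaries}\label{sec:prelim}
Here we collect the notation, the assumptions on the coefficients and the existence result.

Fix $T>0$, $d,\ell\in\N$ and $x_0\in\R^d$, and put
$\Delta[0,T]^2=\{(t,s):0\le t\le s\le T\}$. Let $W$ be the coordinate process on the
$\ell$-dimensional Wiener space $(\Omega,\F,\P)$, with augmented natural filtration
$(\F_t)_{t\in[0,T]}$. The solution and the scheme of~\cite{GGA} are functionals of $W$, so
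this choice of space loses no generality. We write $|\cdot|$ for the Euclidean or Frobenius
norm and $\|\eta\|=(\E|\eta|^2)^{1/2}$.

The decoupled FSDE-BSVIE is
\begin{align}
 X_t&=x_0+\int_0^t b(s,X_s)\dd s+\int_0^t\sigma(s,X_s)\dd W_s,\label{eq:FSDE}\\
 Y_t&=g(t,X_T)+\int_t^T f(t,s,X_s,Y_s,Z_{t,s})\dd s-\int_t^T Z_{t,s}^\top\dd W_s,
 \label{eq:BSVIE}
\end{align}
where $X$, $Y$ and $Z$ take values in $\R^d$, $\R$ and $\R^\ell$.

\begin{assumption}\label{ass:1}
The functions $f\colon\Delta[0,T]^2\times\R^d\times\R\times\R^\ell\to\R$ and
$g\colon[0,T]\times\R^d\to\R$ satisfy, for some $K_1$ and all arguments,
$|f(t,s,0,0,0)|+|g(t,0)|\le K_1$ and
\begin{align*}
 |f(t,s,x,y,z)-f(\bar t,\bar s,\bar x,\bar y,\bar z)|
 &\le K_1\big(|t-\bar t|^{1/2}+|s-\bar s|^{1/2}\\
 &\qquad\quad+|x-\bar x|+|y-\bar y|+|z-\bar z|\big),\\
 |g(t,x)-g(\bar t,\bar x)|&\le K_1\big(|t-\bar t|^{1/2}+|x-\bar x|\big).
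\end{align*}
\end{assumption}

\begin{assumption}\label{ass:2}
The functions $b\colon[0,T]\times\R^d\to\R^d$ and
$\sigma\colon[0,T]\times\R^d\to\R^{d\times\ell}$ satisfy, for some $K_2$ and all arguments,
$|b(t,0)|+|\sigma(t,0)|\le K_2$ and
\[
 |b(t,x)-b(\bar t,\bar x)|+|\sigma(t,x)-\sigma(\bar t,\bar x)|
 \le K_2\big(|t-\bar t|^{1/2}+|x-\bar x|\big).
\]
\end{assumption}

These are Assumptions~1 and~2 of~\cite{GGA} without the differentiability requirements.
They are in force from now on. The letter $C$ denotes a constant that depends only on $T$,
$K_1$, $K_2$ and $|x_0|$, and may change between occurrences.

We call a jointly measurable pair $(U_t,V_{t,s})_{a\le t\le s\le T}$ \emph{admissible on}
$[a,T]$ if $U$ and each $V_{t,\cdot}$ are progressively measurable and the function
$t\mapsto\|U_t\|^2+\int_t^T\|V_{t,s}\|^2\dd s$ is finite and integrable on $[a,T]$.

\begin{theorem}\label{thm:wellposed}
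Equation~\eqref{eq:FSDE} has a unique strong solution, and $\sup_t\|X_t\|\le C$. Up to null
sets, there is exactly one admissible pair $(Y,Z)$ on $[0,T]$ such that, for almost every
$t$, \eqref{eq:BSVIE} holds almost surely.
\end{theorem}
\begin{proof}
See \cite[Section~4.5]{KP} for the forward equation and \cite[Theorem~3.7]{Yong} for the
backward one.
\end{proof}

We fix a version of $(Y,Z)$ and let $J\subset[0,T)$ be the set of dates, of full Lebesgue
measure, at which \eqref{eq:BSVIE} holds almost surely.

\section{Variational formulation and temporal discretization}\label{sec:scheme}
We recall first the forward scheme and then the loss that the solver minimizes.

Let $h=T/N$, $t_n=nh$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\pi(t)=\lfloor t/h\rfloor$.
The forward Euler--Maruyama scheme is
\[
 X_0^\pi=x_0,\qquad X_{n+1}^\pi=X_n^\pi+b(t_n,X_n^\pi)h+\sigma(t_n,X_n^\pi)\Delta W_n .
\]

\begin{theorem}\label{thm:euler}
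For all $t\in[0,T]$, we have $\|X_t-X_{\pi(t)}^\pi\|^2\le Ch$ and $\|X_{\pi(t)}^\pi\|\le C$.
\end{theorem}
\begin{proof}
This is the textbook strong rate; see \cite[Section~10.2]{KP} or
\cite[Section~5.3]{Zhang}.
\end{proof}

About the approximations of $Y$ and $Z$ we assume only the following.

\begin{assumption}\label{ass:3}
For $0\le n\le k\le N-1$, we have $Y_n^\pi\in L^2(\F_{t_n};\R)$ and
$Z_{n,k}^\pi\in L^2(\F_{t_k};\R^\ell)$.
\end{assumption}

In \cite[Theorem~4.2]{GGA}, $Y_n^\pi=\mathcal Y(t_n,X_n^\pi)$ and
$Z_{n,k}^\pi=\mathcal Z(t_n,t_k,X_k^\pi)$ for functions $\mathcal Y$ and $\mathcal Z$ of
linear growth. By Theorem~\ref{thm:euler}, this is a special case of
Assumption~\ref{ass:3}.

With $f_{n,k}^\pi=f(t_n,t_k,X_k^\pi,Y_k^\pi,Z_{n,k}^\pi)$, the terminal value reached from
the date $t_n$ and its residual are
\begin{equation}\label{eq:scheme}
 \mathscr Y_N^\pi(n)=Y_n^\pi-\sum_{k=n}^{N-1}f_{n,k}^\pi h
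 +\sum_{k=n}^{N-1}(Z_{n,k}^\pi)^\top\Delta W_k,
 \qquad R_n=\mathscr Y_N^\pi(n)-g(t_n,X_N^\pi).
\end{equation}
Training aims to minimize the loss $\sum_{n=0}^{N-1}\|R_n\|^2h$. Nothing below requires the
minimum to be reached.

\section{Error analysis}\label{sec:error}
The next statement contains \cite[Theorem~4.2]{GGA}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, if $K_1h\le\frac12$, then
\begin{multline*}
 \int_0^T\E|Y_t-Y_{\pi(t)}^\pi|^2\dd t
 +\int_0^T\!\!\int_t^T\E|Z_{t,s}-Z_{\pi(t),\pi(s)}^\pi|^2\dd s\dd t\\
 \le C\Big(h+\sum_{n=0}^{N-1}\E|\mathscr Y_N^\pi(n)-g(t_n,X_N^\pi)|^2h\Big).
\end{multline*}
The constant depends only on $T$, $K_1$ and the forward data $K_2$, $|x_0|$. In particular,
it is the same for all $h$ and all $(Y^\pi,Z^\pi)$.
\end{theorem}

The proof compares $Y$ with the interpolation
\begin{equation}\label{eq:interp}
 \widehat Y_t=Y_n^\pi-(t-t_n)f_{n,n}^\pi+(Z_{n,n}^\pi)^\top(W_t-W_{t_n}),
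 \qquad t\in[t_n,t_{n+1}).
\end{equation}
Writing the sums in \eqref{eq:scheme} as integrals over $[t_n,T]$ and splitting them at $t$
gives the exact identity
\begin{equation}\label{eq:exact}
 \widehat Y_t=g(t_n,X_N^\pi)+R_n+\int_t^T f_{n,\pi(s)}^\pi\dd s
 -\int_t^T(Z_{n,\pi(s)}^\pi)^\top\dd W_s,\qquad n=\pi(t).
\end{equation}
This is a perturbation of \eqref{eq:BSVIE}, except that the driver is evaluated at
$Y_{\pi(s)}^\pi$ instead of $\widehat Y_s$. Bounding the gap between the two by the growth
of $\mathcal Y$ and $\mathcal Z$ would make $C$ depend on the networks. We proceed instead
in four steps.
\begin{enumerate}
 \item \textbf{Energy inequality.} It\^o's formula bounds the solution of a BSVIE by its
 data.
 \item \textbf{Reflection.} By Step~1, changing the sign of the noise on $(t_n,t]$ moves
 $Y_t$ by $O(\sqrt h)$.
 \item \textbf{The diagonal cell.} The same operation reverses the last term of
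 \eqref{eq:interp}. Hence that term is small whenever $\widehat Y_t$ is close to $Y_t$.
 \item \textbf{Comparison.} Step~1 then applies to the difference of \eqref{eq:BSVIE} and
 \eqref{eq:exact}.
\end{enumerate}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $(U,V)$ be admissible on $[a,T]$, let $L>0$, and let $\rho\colon[a,T)\to[0,\infty)$ be
integrable. Suppose that, for every $t\in J\cap[a,T]$,
\[
 U_t=\xi_t+\int_t^T F_{t,s}\dd s-\int_t^T V_{t,s}^\top\dd W_s,
\]
where $F_{t,\cdot}$ is progressively measurable and
\[
 \|\xi_t\|^2\le L\rho(t),\qquad
 \|F_{t,s}\|^2\le L\big(\rho(t)+\|U_s\|^2+\|V_{t,s}\|^2\big)
 \quad\text{for a.e.\ }s\in[t,T].
\]
Then, with $C_L$ depending only on $L$ and $T$, every $t\in J\cap[a,T]$ satisfies
\[
 \|U_t\|^2+\int_t^T\|V_{t,s}\|^2\dd s\le C_L\Big(\rho(t)+\int_t^T\rho(s)\dd s\Big).
\]
\end{lemma}
\begin{proof}
Fix $t$ and let $M_r=U_t-\int_t^rF_{t,s}\dd s+\int_t^rV_{t,s}^\top\dd W_s$ for $r\in[t,T]$.
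Then $M_t=U_t$, $M_T=\xi_t$ and $\sup_r|M_r|\in L^2$. The stochastic integral in It\^o's
formula for $\e^{2Lr}M_r^2$ thus has mean zero, and
\[
 \e^{2Lt}\|U_t\|^2+\int_t^T\e^{2Ls}\|V_{t,s}\|^2\dd s
 =\e^{2LT}\|\xi_t\|^2+\int_t^T\e^{2Ls}\,\E\big[2M_sF_{t,s}-2LM_s^2\big]\dd s .
\]
The last expectation is at most
$\|F_{t,s}\|^2/(2L)\le\frac12\big(\rho(t)+\|U_s\|^2+\|V_{t,s}\|^2\big)$. Moving the term in
$V$ to the left gives
\begin{equation}\label{eq:row}
 \|U_t\|^2+\int_t^T\|V_{t,s}\|^2\dd s\le c\big(\rho(t)+u(t)\big),
 \qquad u(t)=\int_t^T\|U_s\|^2\dd s,
\end{equation}
with $c=(2L+T+1)\e^{2LT}$. In particular $-\frac{\mathrm d}{\mathrm dt}u\le c(\rho+u)$
almost everywhere, and $u(T)=0$. Gr\"onwall's inequality yields
$u(t)\le c\,\e^{cT}\int_t^T\rho(s)\dd s$, which we insert in \eqref{eq:row}.
\end{proof}

Since $f$ and $g$ grow linearly and $\sup_t\|X_t\|\le C$, the lemma applies to
\eqref{eq:BSVIE} itself with $\rho\equiv1$. Thus
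\begin{equation}\label{eq:moment}
 \|Y_t\|\le C,\qquad t\in J.
\end{equation}

We turn to the reflection. Given $0\le a\le t\le T$, define $\vartheta\colon\Omega\to\Omega$
by
\[
 (\vartheta\omega)_r=\omega_r-2(\omega_{r\wedge t}-\omega_{r\wedge a}),
\]
and write $\eta'=\eta\circ\vartheta$ for any random variable $\eta$. The map $\vartheta$
changes the sign of the increments in $(a,t]$ and keeps all others. It is an involution
that preserves $\P$ and each $\F_r$. Consequently it preserves admissibility,
$\|\eta'\|=\|\eta\|$ for every $\eta$, and $\eta'=\eta$ almost surely if $\eta$ is
$\F_a$-measurable. Moreover, for progressively measurable square-integrable $H$,
\begin{equation}\label{eq:flip}
 \Big(\int H_s\dd W_s\Big)'=\int\varepsilon_sH_s'\dd W_s,
 \qquad\varepsilon_s=1-2\cdot\mathbf 1_{(a,t]}(s).
\end{equation}
This is immediate for simple $H$ and extends by the It\^o isometry.

\begin{lemma}[Reflection]\label{lem:reflection}
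For $t\in J$ and $a\in[0,t]$, the reflection on $(a,t]$ satisfies
$\|Y_t-Y_t'\|^2\le C(t-a)$.
\end{lemma}
\begin{proof}
By \eqref{eq:flip}, $X'$ solves \eqref{eq:FSDE} with $\varepsilon\sigma$ in place of
$\sigma$. We have
\[
 \|\sigma(s,X_s)-\varepsilon_s\sigma(s,X_s')\|
 \le K_2\|X_s-X_s'\|+2\|\sigma(s,X_s)\|\,\mathbf 1_{(a,t]}(s)
\]
and $\|\sigma(s,X_s)\|\le C$. The It\^o isometry and the Lipschitz bound on $b$ therefore
give $\|X_r-X_r'\|^2\le C(t-a)+C\int_0^r\|X_s-X_s'\|^2\dd s$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:Xflip}
 \sup_{r\in[0,T]}\|X_r-X_r'\|^2\le C(t-a).
\end{equation}
At a date $r\in J\cap[t,T]$, the stochastic integral in \eqref{eq:BSVIE} runs over $(r,T]$,
where $\varepsilon=1$. Hence
\[
 Y_r'=g(r,X_T')+\int_r^Tf(r,s,X_s',Y_s',Z_{r,s}')\dd s-\int_r^T(Z_{r,s}')^\top\dd W_s .
\]
Subtract this from \eqref{eq:BSVIE} at the date $r$. By Assumption~\ref{ass:1} and
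\eqref{eq:Xflip}, the pair $(Y-Y',Z-Z')$ satisfies the hypotheses of
Lemma~\ref{lem:energy} on $[t,T]$, with $L=C$ and the constant function $\rho\equiv t-a$.
The conclusion of that lemma at the date $t$ is the claim.
\end{proof}

The third lemma lets us pass from the interpolation back to the grid values.

\begin{lemma}[The diagonal cell]\label{lem:diagonal}
Under the hypotheses of Theorem~\ref{thm:main}, every $t\in J$ satisfies
\[
 \|Y_t-Y_{\pi(t)}^\pi\|\le C\big(\sqrt h+\|Y_t-\widehat Y_t\|\big).
\]
\end{lemma}
\begin{proof}
Put $n=\pi(t)$, $\delta=t-t_n$ and $G=(Z_{n,n}^\pi)^\top(W_t-W_{t_n})$, so that
\begin{equation}\label{eq:split}
 Y_t-Y_n^\pi=(Y_t-\widehat Y_t)+G-\delta f_{n,n}^\pi .
\end{equation}
Reflect on $(t_n,t]$. The variables $Y_n^\pi$, $Z_{n,n}^\pi$ and $f_{n,n}^\pi$ are
$\F_{t_n}$-measurable and do not change, while $G'=-G$. Therefore
\[
 2G=\widehat Y_t-\widehat Y_t'=(\widehat Y_t-Y_t)+(Y_t-Y_t')+(Y_t-\widehat Y_t)' .
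\]
The first and third terms on the right have the same norm, so Lemma~\ref{lem:reflection}
gives
\begin{equation}\label{eq:G}
 \|G\|\le\|Y_t-\widehat Y_t\|+C\sqrt h .
\end{equation}
For the drift term, note that $\|G\|=\sqrt\delta\,\|Z_{n,n}^\pi\|$ and
$K_1\delta\le\frac12$. With Theorem~\ref{thm:euler} and \eqref{eq:moment}, we get
\begin{align*}
 \delta\|f_{n,n}^\pi\|
 &\le K_1\delta\big(1+\|X_n^\pi\|+\|Y_t\|+\|Y_t-Y_n^\pi\|+\|Z_{n,n}^\pi\|\big)\\
 &\le Ch+\tfrac12\|Y_t-Y_n^\pi\|+K_1\sqrt T\,\|G\| .
\end{align*}
Take norms in \eqref{eq:split} and move the finite term $\frac12\|Y_t-Y_n^\pi\|$ to the
left. The claim follows from \eqref{eq:G} and $h\le\sqrt{Th}$.
\end{proof}

One more use of the energy inequality gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U_t=Y_t-\widehat Y_t$ and $V_{t,s}=Z_{t,s}-Z_{\pi(t),\pi(s)}^\pi$, both set to zero at
time $T$. This pair is admissible by Assumption~\ref{ass:3}. For $t\in J$ and $n=\pi(t)$,
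subtracting \eqref{eq:exact} from \eqref{eq:BSVIE} gives the equation in
Lemma~\ref{lem:energy} with
\[
 \xi_t=g(t,X_T)-g(t_n,X_N^\pi)-R_n,\qquad
 F_{t,s}=f(t,s,X_s,Y_s,Z_{t,s})-f_{n,\pi(s)}^\pi .
\]
Assumption~\ref{ass:1} and Theorem~\ref{thm:euler} show that
$\|\xi_t\|^2\le C(h+\|R_n\|^2)$. Together with Lemma~\ref{lem:diagonal}, they also show
that, for $s\in J\cap[t,T]$,
\[
 \|F_{t,s}\|^2\le C\big(h+\|Y_s-Y_{\pi(s)}^\pi\|^2+\|V_{t,s}\|^2\big)
 \le C\big(h+\|U_s\|^2+\|V_{t,s}\|^2\big).
\]
Thus Lemma~\ref{lem:energy} applies on $[0,T]$ with $L=C$ and
$\rho(t)=h+\|R_{\pi(t)}\|^2$. Combining its conclusion with Lemma~\ref{lem:diagonal}, we
obtain for every $t\in J$
\begin{equation}\label{eq:pointwise}
 \|Y_t-Y_{\pi(t)}^\pi\|^2+\int_t^T\|V_{t,s}\|^2\dd s
 \le C\Big(h+\|R_{\pi(t)}\|^2+\sum_{k=\pi(t)}^{N-1}\|R_k\|^2h\Big).
\end{equation}
Integrating over $t\in[0,T]$ proves the theorem.
\end{proof}

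\begin{remark}
In \cite[Theorem~4.2]{GGA} the constant is described as depending on $T$ and $K_1$. This
has to be read with the forward equation held fixed. In Example~\ref{ex:linear} we have
$K_1=1$ and zero loss, while the error is at least $\kappa^2x_0^2Th/2$ for every $h$. So no
valid constant can be independent of $K_2$ or of $x_0$, and the order $h$ cannot be
improved.
\end{remark}

\begin{remark}
Inequality~\eqref{eq:pointwise} is stronger than the integrated bound. It controls the
error at almost every evaluation date by the residuals of the current and later grid dates
alone. As in~\cite{GGA}, the result concerns the decoupled system and the exact expected
loss. It does not address how small training can make that loss.
\end{remark}

\end{document}
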